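# Stable recovery of sparse graph signals from runs of local aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mild conditions, a graph signal with $K$ unknown active frequencies is determined by $2K$ successive local aggregations at one node. We determine how much of this saving survives when recovery must be stable. Consider any diagonalizable shift operator on $N$ nodes, and any $m<N$ samples that form $r$ runs. A run is a sequence of equally spaced shifts observed at one node, and all runs have the same spacing. We prove that every decoder amplifies the $\ell_1$ deviation of some spectrum from $K$-sparsity by at least $c(N/m)^{cK/r}$, where $c>0$ is an absolute constant. Consequently, for $K\ge2$, $\ell_1$ minimization can recover all $K$-sparse spectra only if $r\ge cK\ln(N/m)$. A single run therefore needs $N-O(N/K)$ samples on every graph. For normal shifts and $K\geq 2$, a bound of the same form holds for exactly sparse signals in white noise. Finally, when $K$ is at most a small constant times $m$, we construct undirected graphs with signed weights and degree at most $2r$ that attain the $\ell_1$ bounds up to the values of the constants.

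## I. Introduction

Aggregation sampling, introduced by Marques, Segarra, Leus and Ribeiro [1], replaces observations at many nodes of a graph by repeated observations at a few nodes while a shift operator moves the signal. The same exchange of space for time underlies dynamical sampling [2]. It is shown in [1] that $2K$ equally spaced aggregations at one suitable node identify any signal with $K$ active frequencies, even if those frequencies are unknown. For computation, [1] proposes $\ell_1$ minimization and points to coherence and restricted isometry as ways to certify it. The experiments there show that its success depends on the shift operator. This raises the question of how much can be gained from the best possible graph, shift and sampling nodes.

This paper answers that question up to absolute constants. Suppose that $m<N$ samples are collected in $r$ runs of equally spaced shifts with a common spacing. We show that, for every diagonalizable shift and every decoder, the worst-case ratio between the $\ell_1$ error in the spectrum and the error of its best $K$-term approximation is at least

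$$c\,(N/m)^{cK/r}. \tag{1}$$

When $K\le m/C$, suitable graphs achieve $C(N/m)^{CK/r}$. Hence, for $2\le K\le m/C$, the condition for the best design to recover all $K$-sparse spectra by $\ell_1$ minimization is

$$r\gtrsim K\ln (N/m). \tag{2}$$

The classical condition for unstructured measurements is $m\gtrsim K\ln(N/m)$ [3], [4]. In (2), the number of runs takes the place of the number of samples on the left. Further aggregations help only through the logarithm.

The closest earlier results concern super-resolution, which corresponds to one run on the directed cycle. Donoho [5] and Demanet and Nguyen [6] showed that the noise amplification on a Fourier grid scales as the power $2K-1$ of the super-resolution factor. Clustered points on the unit circle are treated in [7], [8]. Other work bounds the condition number of a whole Vandermonde or Krylov matrix [9], [10], or derives singular value decay from displacement structure and separated spectra [11]. Marmary and Grussler [12] give checkable conditions for the failure of $\ell_1$ minimization under total positivity assumptions. The bound (1) differs from these results in three respects. It allows arbitrary complex eigenvalues and arbitrary eigenvectors, it is unaffected by preconditioning, and it has the correct dependence on the number of runs. The positive results of [13] for sparse graph spectra draw new sampling nodes at each time step. Our bound limits what is possible when the nodes stay fixed.

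Section II describes the sampling model. Section III develops a way to localize the signals that the samples do not see. Section IV uses it to prove the lower bounds, and Section V constructs the matching graphs. Section VI concludes.

**Notation:** We write $[N]=\{1,\dots,N\}$. For a vector $\mathbf a$ and an index set $\mathcal Y$, $\mathbf a_{\mathcal Y}$ is the restriction of $\mathbf a$ to $\mathcal Y$, and $a(\mathcal Y)=\sum_{i\in\mathcal Y}a_i$. Products, maxima and inequalities of vectors are entrywise. The quantity $\sigma_k(\mathbf a)_p$ is the $\ell_p$ norm of $\mathbf a$ after its $k$ entries of largest modulus are removed. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed.

## II. Sampling with runs of local aggregations

Let $\mathbf S=\mathbf V\boldsymbol\Lambda\mathbf V^{-1}$ be an $N\times N$ shift operator, and let $\widehat{\mathbf x}=\mathbf V^{-1}\mathbf x\in\mathbb C^N$ be the spectrum of the signal $\mathbf x$. Fix a spacing $N_0\ge1$. The $j$-th *run* is observed at node $i_j$, starts at shift $n_j$, and consists of the $L_j\ge 1$ samples

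$$[\mathbf S^{n_j+lN_0}\mathbf x]_{i_j}=\mathbf u_j^T\mathbf D^l\widehat{\mathbf x},\qquad l=0,\dots,L_j-1. \tag{3}$$

Here $\mathbf D=\boldsymbol\Lambda^{N_0}=\operatorname{diag}(z_1,\dots,z_N)$, and $\mathbf u_j^T$ is row $i_j$ of $\mathbf V\boldsymbol\Lambda^{n_j}$.

An *$r$-run matrix* is any matrix $\mathbf M$ with rows $\mathbf u_j^T\mathbf D^l$, for $j\le r$ and $l<L_j$. The vectors $\mathbf u_j\in\mathbb C^N$ and the points $z_i\in\mathbb C$ are arbitrary. We assume $m=\sum_jL_j<N$ and put

$$\mathcal H=\ker\mathbf M,\qquad \rho=N/m,\qquad d=N-m,\qquad \epsilon=d/N .$$

The admissible selection matrices of [1, Remark 1] give $r=1$, and selection sampling gives $r=m$. In the message-passing scheme of [1, Sec. VI-A], a node also records the values of its $N_1$ neighbors, which gives $r=N_1+1$.

### A. Measuring stability

Define

$$\Gamma_k=\Gamma_k(\mathcal H)=\sup_{\mathbf 0\ne\mathbf h\in\mathcal H}\frac{\|\mathbf h\|_1}{\sigma_k(\mathbf h)_1}\in[1,\infty]. \tag{4}$$

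Two standard facts explain the role of this quantity; see [14] and [15, Chs. 4 and 11].

- Consider decoders $\Delta$, of any complexity, such that $\|\widehat{\mathbf x}-\Delta(\mathbf M\widehat{\mathbf x})\|_1\le A\,\sigma_K(\widehat{\mathbf x})_1$ for all $\widehat{\mathbf x}$. The best achievable amplification $A$ lies between $\Gamma_{2K}$ and $2\Gamma_{2K}$.
- Every $K$-sparse spectrum is the unique $\ell_1$ minimizer consistent with its samples if and only if $\Gamma_K<2$.

By compactness, the supremum in (4) is attained, and $1/\Gamma_k$ is continuous on subspaces of a fixed dimension. If $\mathbf M$ is real, it suffices to use real vectors in (4). Indeed, the average of $|\operatorname{Re}(\zeta h_i)|$ over $|\zeta|=1$ is a fixed multiple of $|h_i|$.

### B. Example: the directed cycle

Take $m$ consecutive samples at one node of the directed cycle. The orthogonal projector onto $\mathcal H$ has entries of modulus at most $d/N$, so $|h_i|\le(d/N)\|\mathbf h\|_1$ on $\mathcal H$. Thus $\ell_1$ minimization succeeds when $2Kd<N$, as observed in [16]. This guarantee saves only about $N/(2K)$ of the $N$ samples. We will see that, with one run and $K\geq2$, no graph improves this saving by more than a constant factor.

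## III. Localizing the unobserved signals

To bound $\Gamma_k$ from below, we need a vector of $\mathcal H$ that is concentrated on $k$ frequencies. We will place increasingly large penalties on most frequencies, and show that $\mathcal H$ keeps many degrees of freedom on the others.

For fixed run lengths and fixed $\delta$, the parameters $(\mathbf u_j,z_i)$ for which some $\mathbf h\in\mathcal H$ has $\|\mathbf h\|_1=1$ and $\sigma_k(\mathbf h)_1\le\delta$ form a closed set. It therefore suffices to prove lower bounds on $\Gamma_k$ for generic parameters. In those proofs we assume that the $z_i$ are distinct and that any $m$ columns of $\mathbf M$ are independent. This is a generic condition, since $\mathbf u_j=\mathbf D^{L_1+\dots+L_{j-1}}\mathbf 1$ gives a Vandermonde matrix. Then $\dim\mathcal H=d$, and $\mathcal H$ has *full support*, meaning that no coordinate vanishes identically on it.

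### A. Leverage scores under reweighting

A *weight* is a vector $\mathbf w$ with positive entries. Put $\|\mathbf h\|_{\mathbf w}^2=\sum_iw_i|h_i|^2$ and define the leverage scores

$$\nu_i^{\mathbf w}=w_i\max\{|h_i|^2:\ \mathbf h\in\mathcal H,\ \|\mathbf h\|_{\mathbf w}\le1\}.$$

They form the diagonal of the orthogonal projector $\mathbf P_{\mathbf w}$ onto $\operatorname{diag}(\mathbf w)^{1/2}\mathcal H$. Hence they lie in $[0,1]$ and sum to $d$. Increasing the weight shrinks the unit ball, so

$$\mathbf w'\ge\mathbf w\quad\Longrightarrow\quad \nu_i^{\mathbf w'}/w_i'\le\nu_i^{\mathbf w}/w_i\quad\text{for all }i. \tag{5}$$

For $R>1$, call two index sets *$R$-separated* if there are $a\notin\{z_1,\dots,z_N\}$ and $t>0$ such that $|z_i-a|\le t$ on one set and $|z_i-a|\ge Rt$ on the other. The following lemma is where the run structure enters. Its use of rational functions is related to the displacement arguments of [11].

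**Lemma 1.** *Let $\mathcal Y_1,\mathcal Y_2$ be $R$-separated, let $\mathbf w$ be a weight, and let $q\ge1$ be an integer. There is a weight $\mathbf w'\ge\mathbf w$ with $\mathbf w'=\mathbf w$ on $\mathcal Y_1$, $\mathbf w'\ge R^{2q}\mathbf w$ on $\mathcal Y_2$, and*

$$|\nu^{\mathbf w'}(\mathcal Y)-\nu^{\mathbf w}(\mathcal Y)|\le qr\qquad\text{for all }\mathcal Y\subseteq[N]. \tag{6}$$

*Proof:* Put $f_i=(|z_i-a|/t)^{2q}$ if $\mathcal Y_1$ is the inner set, and $f_i=(Rt/|z_i-a|)^{2q}$ otherwise. Let $\mathbf w'=\mathbf w\max(\mathbf 1,\mathbf f)$. Only (6) needs proof.

Let $\mathbf F=(\mathbf D-a\mathbf I)^q$, and let $\mathcal H_q$ be the kernel obtained by lengthening every run by $q$ samples. Then $\mathcal H_q$ has codimension at most $qr$ in $\mathcal H$, and $\mathbf F\mathcal H_q\subseteq\mathcal H$. So each of $\mathbf F\mathcal H$ and $\mathbf F^{-1}\mathcal H$ meets $\mathcal H$ in dimension at least $d-qr$.

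Diagonal unitary factors do not change the diagonal of a projector. Hence the scores for the weight $\mathbf w\mathbf f$ form the diagonal of the projector onto $\operatorname{diag}(\mathbf w)^{1/2}\mathbf F^{\pm1}\mathcal H$. This projector and $\mathbf P_{\mathbf w}$ are each the sum of the projector onto the intersection of their ranges and a projector of rank at most $qr$. It follows that $\nu^{\mathbf w\mathbf f}(\mathcal Y)\le\nu^{\mathbf w}(\mathcal Y)+qr$ for every $\mathcal Y$.

Let $\mathcal Z=\{i:f_i\le1\}$. We have $\mathbf w'\ge\mathbf w$ with equality on $\mathcal Z$, and $\mathbf w'\ge\mathbf w\mathbf f$ with equality off $\mathcal Z$. By (5),

$$\nu^{\mathbf w'}(\mathcal Y)\le\nu^{\mathbf w}(\mathcal Y\cap\mathcal Z)+\nu^{\mathbf w\mathbf f}(\mathcal Y\setminus\mathcal Z)\le\nu^{\mathbf w}(\mathcal Y)+qr .$$

Applying this to the complement of $\mathcal Y$ gives the other half of (6). ∎

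### B. Splitting the spectrum

Separated sets exist in any spectrum. The proof is the smallest-disk argument used for planar separators in [17].

**Lemma 2.**

*i) Let nonnegative masses $\mu_i$, $i\in\mathcal B$, have total $\bar\mu$ and satisfy $\mu_i<\bar\mu/10$. For every integer $b\ge1$ there is a partition $\mathcal B=\mathcal B_0\cup\mathcal B_1\cup\mathcal B_2$ such that $\mu(\mathcal B_0)\le\bar\mu/b$, and $\mathcal B_1,\mathcal B_2$ are $2^{1/b}$-separated and have mass at least $\bar\mu/10$ each.*

*ii) If $R\ge2$, any set of $n>8R^2$ indices contains two $R$-separated subsets of size at least $n/(8R^2)$ each.*

*Proof:* Place the masses at the points $z_i$, using unit masses in ii). Take a smallest closed disk that carries at least a fraction $\theta$ of the mass. Let $a$ be its center and $t$ its radius, which is positive in both applications below. The concentric disk of radius $Rt$ is covered by $p^2$ squares of side $2Rt/p$. If $p>\sqrt2R$, each square fits in a disk of radius less than $t$. The larger disk then carries at most a fraction $p^2\theta$ of the mass.

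For i), take $\theta=1/10$, $R=2$ and $p=3$. One of the rings $t2^{(j-1)/b}<|z-a|\le t2^{j/b}$, $j\in[b]$, has mass at most $\bar\mu/b$. Let $\mathcal B_0$, $\mathcal B_1$ and $\mathcal B_2$ index the points in, inside and outside that ring.

For ii), take $\theta=1/(8R^2)$ and $p=\lceil3R/2\rceil\le2R$. Use the sets $|z_i-a|\le t$ and $|z_i-a|>Rt$.

In both cases the outer inequality is strict, so a small change of center and radius makes the center differ from all $z_i$. ∎

### C. Successive localization

We will iterate the two lemmas in two settings. The first starts from the Lewis weights of $\mathcal H$ [18]. These are positive numbers $\tau_i$ such that $\nu_i^{\mathbf w}=\tau_i$ when $w_i=1/\tau_i$.

To see that they exist, let the columns of $\mathbf B$ be a basis of $\mathcal H$, and minimize $\ln\det(\mathbf B^H\operatorname{diag}(\boldsymbol\tau)^{-1}\mathbf B)$ over positive $\boldsymbol\tau$ with sum $d$. By full support, the objective diverges at the boundary. At a minimizer, the partial derivatives $-\nu_i^{\mathbf w}/\tau_i$ are all equal. Comparing sums shows that they equal $-1$.

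Each setting has an initial weight $\mathbf w^0$ and three vectors that depend on the current weight $\mathbf w\ge\mathbf w^0$:

| Setting | $w_i^0$ | mass $\mu_i$ | useful mass $g_i$ | leakage $\xi_i$ |
|---|---|---|---|---|
| A | $1/\tau_i$ | $\epsilon+\tau_i+\nu_i^{\mathbf w}$ | $\nu_i^{\mathbf w}$ | $(\nu_i^{\mathbf w}/w_i)^{1/2}$ |
| B | $1$ | $1/\rho+1-\nu_i^{\mathbf w}$ | $1/\rho$ | $1/(\rho w_i)$ |

The total mass is $3d$ in setting A and $2m$ in setting B. Both settings have the following properties.

- **(P1)** $0\le g_i\le\mu_i\le3$ and $g([N])\ge\mu([N])/3$.
- **(P2)** An application of Lemma 1 changes each $\mu(\mathcal Y)$ and each $g(\mathcal Y)$ by at most $qr$.
- **(P3)** $\xi_i\le\mu_i(w_i^0/w_i)^{1/2}$, and $\xi_i$ does not increase when $\mathbf w$ increases.

**Lemma 3.** *There is an absolute constant $c_1>0$ for which the following holds in both settings. Suppose that $s_0\le\mu([N])$ and $\kappa:=c_1s_0/r\ge6$. Then there are a weight $\mathbf w\ge\mathbf w^0$ and sets $\mathcal U\subseteq\mathcal B$ such that $\mathbf w=\mathbf w^0$ on $\mathcal U$ and*

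$$\mu(\mathcal B)\le s_0,\qquad g(\mathcal U)\ge s_0/120,\qquad \xi(\mathcal B^c)\le20s_02^{-\kappa}. \tag{7}$$

*Proof:* Put $b_0=11000$ and $c_1=1/(8b_0^2)$. Start from $\mathcal U=\mathcal B=[N]$ and $\mathbf w=\mathbf w^0$. We track the ratio $\theta=g(\mathcal U)/\mu(\mathcal B)\le1$, which is initially at least $1/3$.

While $\bar\mu:=\mu(\mathcal B)>s_0$, perform the following round. Set

$$x=\bar\mu/s_0,\qquad b=\lceil b_0x^{1/4}\rceil,\qquad q=\lfloor\bar\mu/(br)\rfloor .$$

Since $\bar\mu/(b^2r)\ge2\kappa\sqrt x$, we have

$$qr\le\bar\mu/b,\qquad q/b\ge\kappa\sqrt x .$$

Apply Lemma 2 i), which is allowed because $\bar\mu>30$. The two numbers $g(\mathcal U\cap\mathcal B_j)$, $j=1,2$, sum to at least $(\theta-1/b)\bar\mu$. The two numbers $\mu(\mathcal B_j\cup\mathcal B_0)$ sum to at most $(1+1/b)\bar\mu$. We use the inequality

$$(\theta-\eta)/(1+\eta)\ge\theta-2\eta\qquad(\theta\le1,\ \eta\ge0). \tag{8}$$

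It shows that, for one choice of $j$, the sets $\mathcal U'=\mathcal U\cap\mathcal B_j$ and $\mathcal B'=\mathcal B_j\cup\mathcal B_0$ have ratio at least $\theta-2/b$. Also $\bar\mu/10\le\mu(\mathcal B')\le9\bar\mu/10$.

Now apply Lemma 1 with $\mathcal Y_1=\mathcal B_j$ and $\mathcal Y_2=\mathcal B_{3-j}$, and replace $(\mathcal U,\mathcal B)$ by $(\mathcal U',\mathcal B')$. The weight on $\mathcal U'$ is unchanged. By (P2), the new mass lies between $\bar\mu/20$ and $19\bar\mu/20$. By (8) with $\eta=10/b$, the new ratio is at least $\theta-22/b$. By (P3), the removed set satisfies, now and in all later rounds,

$$\xi(\mathcal B_{3-j})\le\bar\mu\,2^{-q/b}\le s_0x2^{-\kappa\sqrt x}\le s_02^{-\kappa}/x .$$

The last step uses $2\ln x\le4(\sqrt x-1)\le\kappa(\sqrt x-1)\ln2$.

The mass decreases geometrically, so the process stops with $s_0/20\le\mu(\mathcal B)\le s_0$. Read backwards from the last round, the values of $x$ are at least $1,\ 20/19,\ (20/19)^2,\dots$. Hence $\sum x^{-1}\le20$ and $\sum x^{-1/4}\le80$. The first sum gives the leakage bound. The second shows that $\theta$ loses at most $22\cdot80/b_0<1/6$ in total, so $g(\mathcal U)\ge s_0/120$. ∎

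## IV. Limits on recovery when the support is unknown

Setting A gives the lower bound when $m$ is comparable to $N$. Setting B supplies the additional factor $\ln\rho$ in the exponent when $m$ is much smaller.

### A. High sampling rates

**Lemma 4.** *For every $k\ge1$, $\Gamma_k\ge2^{c_1\epsilon k/r}/2400$.*

*Proof:* We may assume $k\le N$ and $\kappa:=c_1\epsilon k/r\ge6$, since the claim is otherwise trivial. Apply Lemma 3 in setting A with $s_0=\epsilon k$. As $\mu_i\ge\epsilon$, we get $|\mathcal B|\le k$.

Let $\mathbf h$ be a standard complex Gaussian vector of the Hilbert space $(\mathcal H,\|\cdot\|_{\mathbf w})$. Then $\mathbb E|h_i|=(\sqrt\pi/2)\xi_i$. On $\mathcal U$, (5) gives $\nu_i^{\mathbf w}\le\tau_i$, so $\xi_i=(\nu_i^{\mathbf w}\tau_i)^{1/2}\ge g_i$. By (7),

$$\mathbb E\|\mathbf h_{\mathcal B^c}\|_1\le2400\cdot2^{-\kappa}\,\mathbb E\|\mathbf h\|_1 .$$

Some nonzero realization satisfies the same inequality, and $\sigma_k(\mathbf h)_1\le\|\mathbf h_{\mathcal B^c}\|_1$. ∎

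### B. Low sampling rates

The next lemma finds a large set of frequencies on which the $m$ samples act, up to a small error, like only $2s$ linear constraints. Put $c_2=c_1/8$.

**Lemma 5.** *There is an absolute constant $\rho_0$ with the following property. If $\rho\ge\rho_0$ and $r/c_2\le s\le m$, there are a set $\mathcal U$ with $|\mathcal U|\ge s\sqrt\rho$ and a subspace $\mathcal E\subseteq\mathbb C^{\mathcal U}$ of codimension at most $2s$ such that every $\mathbf v\in\mathcal E$ has an extension $\mathbf h\in\mathcal H$ satisfying*

$$\mathbf h_{\mathcal U}=\mathbf v,\qquad\|\mathbf h_{\mathcal U^c}\|_1\le\sqrt s\,\rho^{-c_2s/r}\|\mathbf v\|_2. \tag{9}$$

*Proof:* Call $|\mathcal Y|-\nu^{\mathbf w}(\mathcal Y)$ the *deficit* of $\mathcal Y$. It is nonnegative and additive. Raising weights only inside $\mathcal Y$ cannot increase its deficit, because by (5) the scores outside $\mathcal Y$ do not increase. We may therefore *discard* part of $\mathcal Y$ by making its weights arbitrarily large. The remaining part has deficit at most the original deficit of $\mathcal Y$.

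*Initial set.* Put $s_0=\min(m,s\ln\rho)$ and $\delta=\rho^{-4c_2s/r}$. We first obtain a weight $\mathbf w\ge\mathbf 1$ and a set $\mathcal U$ of deficit at most $s_0$ such that $\mathbf w=\mathbf 1$ on $\mathcal U$ and

$$\rho s_0/120\le|\mathcal U|\le\rho s_0,\qquad\sum_{i\notin\mathcal U}1/w_i\le21\rho s_0\delta .$$

If $s_0=m$, take $\mathcal U=[N]$ and $\mathbf w=\mathbf 1$. Otherwise apply Lemma 3 in setting B, where $\kappa\ge8\ln\rho$ and $2^{-\kappa}\le\delta$, and discard $\mathcal B\setminus\mathcal U$.

*Reducing the deficit.* Put $s_j=(3/4)^js_0$. For each $j=0,1,\dots$ with $s_j>s$, set

$$q_j=\lfloor s_j/(4r)\rfloor\ge s_j/(8r),\qquad R_j=2\rho^{s/(40s_j)} .$$

Suppose that $\mathcal U$ has deficit at most $s_j$. Take the two $R_j$-separated subsets of $\mathcal U$ given by Lemma 2 ii), and discard the rest of $\mathcal U$. One subset now has deficit at most $s_j/2$. Apply Lemma 1 with this subset as $\mathcal Y_1$, the other as $\mathcal Y_2$, and $q=q_j$. The new set $\mathcal U=\mathcal Y_1$ has deficit at most $s_j/2+q_jr\le s_{j+1}$. The weights on $\mathcal Y_2$ become at least $R_j^{2q_j}\ge\rho^{s/(160r)}\ge1/\delta$.

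There are $J\le1+\log_{4/3}\ln\rho$ rounds, and $\sum_{j<J}s/s_j\le4$. Thus, for large $\rho_0$, the size of $\mathcal U$ falls by a factor of at most

$$\prod_{j<J}8R_j^2\le32(\ln\rho)^{13}\rho^{1/5}\le\sqrt\rho/120 .$$

This estimate also verifies the size hypothesis of Lemma 2 ii) in each round. At the end, $|\mathcal U|\ge s\sqrt\rho$ and the deficit is at most $s$. The sets $\mathcal Y_2$ are disjoint and contain at most $\rho s_0$ indices in total. Taking the discarded weights large enough, we obtain

$$\sum_{i\notin\mathcal U}1/w_i\le23\rho s_0\delta\le s\rho^2\delta\le s\rho^{-2c_2s/r}. \tag{10}$$

*Extension.* Let $\mathbf Q$ be the principal submatrix of $\mathbf P_{\mathbf w}$ on $\mathcal U$. Its eigenvalues lie in $[0,1]$, and $\operatorname{trace}(\mathbf I-\mathbf Q)\le s$. So the span $\mathcal E$ of its eigenvectors with eigenvalue at least $1/2$ has codimension at most $2s$.

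Given $\mathbf v\in\mathcal E$, solve $\mathbf Q\mathbf y=\mathbf v$ in $\mathcal E$, pad $\mathbf y$ with zeros, and put $\mathbf h=\operatorname{diag}(\mathbf w)^{-1/2}\mathbf P_{\mathbf w}\mathbf y\in\mathcal H$. Then $\mathbf h_{\mathcal U}=\mathbf v$ and $\|\mathbf h\|_{\mathbf w}^2=\mathbf y^H\mathbf P_{\mathbf w}\mathbf y\le2\|\mathbf v\|_2^2$. Hence $\sum_{i\notin\mathcal U}w_i|h_i|^2\le\|\mathbf v\|_2^2$. The Cauchy–Schwarz inequality and (10) give (9). ∎

### C. The lower bound

**Proposition 1.** *There is an absolute constant $c>0$ such that every $r$-run matrix with $m<N$ rows satisfies*

$$\Gamma_k\ge c\,(N/m)^{ck/r}\qquad\text{for all }k\ge2. \tag{11}$$

*Consequently, the amplification of any decoder is at least (1). Moreover, if $K\ge2$ and $\ell_1$ minimization recovers all $K$-sparse spectra, then $m\ge Ne^{-Cr/K}$.*

*Proof:* The consequences follow from (11) and Section II-A. If $k>m$, then $\Gamma_k=\infty$. If $\rho\le\rho_0$, then $\ln\rho\le(1+\ln\rho_0)\epsilon$ and Lemma 4 applies. So assume $k\le m$ and $\rho\ge\rho_0$, where we may take $\rho_0\ge8^4$.

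*Case 1: $k\ge4r/c_2$.* Apply Lemma 5 with $s=k/4$, and choose $\mathcal T\subseteq\mathcal U$ of size $k$. The vectors of $\mathcal E$ supported on $\mathcal T$ form a space of dimension at least $k/2$. Let $\mathbf v$ be an extreme point of its $\ell_\infty$ unit ball.

At least $k/2$ entries of $\mathbf v$ have modulus one. Otherwise some nonzero vector of the space would vanish on all such entries, and we could perturb $\mathbf v$ along it in both directions. Thus $\|\mathbf v\|_1\ge k/2$ and $\|\mathbf v\|_2\le\sqrt k$. The extension in (9) satisfies

$$\sigma_k(\mathbf h)_1\le(k/2)\rho^{-c_2k/(4r)}\le\rho^{-c_2k/(4r)}\|\mathbf h\|_1 .$$

*Case 2: $k<4r/c_2$.* Put $s=\min(m,r/c_2)$ and $p=\lfloor k/2\rfloor$, so that $k/3\le p\le2s$. If $s<m$, take $\mathcal U$ and $\mathcal E$ from Lemma 5. If $s=m$, take $\mathcal U=[N]$ and $\mathcal E=\mathcal H$. In either case $|\mathcal U|\ge s\sqrt\rho$, the codimension is at most $2s$, and the extensions satisfy $\|\mathbf h_{\mathcal U^c}\|_1\le\sqrt s\,\|\mathbf v\|_2/\rho$.

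Put $\gamma=4\rho^{-p/(32s)}$. Since $p/s\ge c_2k/(3r)$, it suffices to prove $\Gamma_k\ge1/(4\gamma)$. We may assume $\gamma\le1/2$, which implies $s/p\le\ln\rho$.

We apply the packing argument of [4] inside $\mathcal U$. A set of size $n>p$ has at least $(n/(4p))^{p/2}$ subsets of size $p$ with pairwise intersections smaller than $p/2$ [15, Lemma 10.12]. For $n=|\mathcal U|$ this gives at least $\rho^{p/8}$ subsets $\mathcal T$. Each vector $\mathbf 1_{\mathcal T}/p$ is a unit vector for the norm

$$\|\mathbf v\|_*=\max(\|\mathbf v\|_1,\sqrt p\,\|\mathbf v\|_2).$$

The quotient $\mathbb C^{\mathcal U}/\mathcal E$ has real dimension at most $4s$. By comparison of volumes, its unit ball contains at most $(3/\gamma)^{4s}<\rho^{p/8}$ points at mutual distances greater than $\gamma$. Hence there are two of the subsets, $\mathcal T\ne\mathcal T'$, and a vector $\mathbf e$ with $\|\mathbf e\|_*\le\gamma$ such that

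$$\mathbf v=(\mathbf 1_{\mathcal T}-\mathbf 1_{\mathcal T'})/p+\mathbf e\in\mathcal E .$$

We have $\|\mathbf v\|_1\ge1/2$ and $\|\mathbf v\|_2\le3/\sqrt p$. The extension of $\mathbf v$ therefore satisfies $\|\mathbf h\|_1\ge1/2$ and

$$\sigma_k(\mathbf h)_1\le\gamma+3\sqrt{\ln\rho}/\rho\le2\gamma ,$$

where the last step uses $\gamma\ge4\rho^{-1/16}$. ∎

### D. White noise in the original signal

The obstruction also affects exactly sparse signals under the second noise model of [1, Sec. IV-B].

**Proposition 2.** *Let $\mathbf S$ be normal, with $\mathbf V$ unitary, and let $K\ge2$. Suppose that $m<N$ samples in $r$ runs are taken from $\mathbf x+\mathbf n$, where $\mathbf n$ is circular Gaussian noise with covariance $\omega^2\mathbf I$. Every estimator $\widetilde{\mathbf x}$ satisfies*

$$\sup_{\|\widehat{\mathbf x}\|_0\le K}\mathbb E\|\widetilde{\mathbf x}-\mathbf x\|_2^2\ge c\,\omega^2(N/m)^{cK/r}.$$

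*Proof:* Let $1/\delta$ be the right side of (11) for $k=K$. We first find a nonzero $2K$-sparse vector $\mathbf v$ and a vector $\mathbf e$ such that $\mathbf M(\mathbf v+\mathbf e)=\mathbf 0$ and $\|\mathbf e\|_2\le2\delta\|\mathbf v\|_2$.

If $\delta\ge1/2$, take any such $\mathbf v$ and $\mathbf e=-\mathbf v$. Otherwise take a nonzero $\mathbf h\in\mathcal H$ with $\sigma_K(\mathbf h)_1\le\delta\|\mathbf h\|_1$. Let $\mathbf v$ keep its $2K$ largest entries, and put $\mathbf e=\mathbf h-\mathbf v$. Each entry of $\mathbf e$ has modulus at most $\sigma_K(\mathbf h)_1/K$, so $\|\mathbf e\|_2\le\sigma_K(\mathbf h)_1/\sqrt K$. Also $\|\mathbf h\|_1\le2\sqrt K\|\mathbf v\|_2$. Together these give the required inequality.

Scale so that $\|\mathbf v\|_2=\omega/(2\delta)$, and write $\mathbf v=\widehat{\mathbf x}_1-\widehat{\mathbf x}_2$ with both terms $K$-sparse. Then $\mathbf M\widehat{\mathbf x}_1=\mathbf M(\widehat{\mathbf x}_2-\mathbf e)$. The two sample distributions are thus images under $\mathbf M$ of Gaussian distributions with covariance $\omega^2\mathbf I$ whose means differ by at most $\omega$. Their total variation distance is bounded away from one. Under one of the two signals, the estimator therefore errs by at least $\|\mathbf v\|_2/2$ with probability at least $c$. ∎

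### E. Discussion

At the sample size $m=2K$ that gives identifiability in [1], one run forces an amplification of at least $c(N/(2K))^{cK}$ on every graph. In the message-passing scheme with $m<N$, recovery of all $K$-sparse spectra by $\ell_1$ minimization requires $N_1+1\ge cK\ln(N/m)$ for $K\ge2$. The degree of the sampling node is therefore a limiting resource.

The class of $r$-run matrices is closed under column scaling, and invertible row operations preserve the kernel. Proposition 1 thus covers every normalization of the eigenvectors, every fixed weighting of the $\ell_1$ norm, and every preconditioner. In particular, for $K\geq 2$, no coherence or restricted isometry condition that guarantees uniform $\ell_1$ recovery can hold when $m<Ne^{-Cr/K}$.

**Remark 1.** The bounds concern the worst case over signals. They do not exclude recovery on favorable supports or under sign constraints. The constants have not been optimized and are too small for numerical predictions on small graphs.

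**Remark 2.** For irregular shift patterns, the number of runs cannot be replaced by the number of nodes. At one node of the directed cycle, $K\operatorname{polylog}N$ random shifts give a partial Fourier matrix that permits uniform $\ell_1$ recovery [19]. Proposition 1 shows that such a pattern cannot be divided into few runs with a common spacing.

## V. Graphs that attain the bound

We first build a matrix with short runs, then combine several such matrices, and finally realize the result as a graph shift. All vectors and matrices in this section are real.

### A. A random block

Put $m_1=r\lceil16k/r\rceil$ if $r\ge16$, and $m_1=16k$ otherwise. In both cases $16k\le m_1\le\max(r,32k)$.

**Lemma 6.** *For all $r,k\ge1$ and $n\ge2m_1$, there is an $m_1\times n$ matrix with at most $r$ runs of equal length, and with distinct points, such that any $m_1$ columns are independent and*

$$\Gamma_k\le\tfrac43e^{CY},\qquad Y:=(k/r)\ln(en/k).$$

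*Proof:* Take $z_i=i/(2n)$. Consider $\ell$ of these points whose indices differ pairwise by at least $g$, where $g\ell\le n$. The $\ell_1$ norms of the coefficient vectors of their Lagrange polynomials sum to at most

$$\sum_{j=0}^{\ell-1}\frac{(3n/g)^{\ell-1}}{j!\,(\ell-1-j)!}=\frac{(6n/g)^{\ell-1}}{(\ell-1)!}\le\Big(\frac{6en}{g\ell}\Big)^{\ell}. \tag{12}$$

If $r<16$, use one run with $\mathbf u=\mathbf 1$. Every kernel vector is orthogonal to the values of the Lagrange polynomials of any $k$-set $\mathcal T$. By (12), $\|\mathbf h_{\mathcal T}\|_1\le(6en/k)^k\|\mathbf h_{\mathcal T^c}\|_1$, which suffices.

Now let $r\ge16$. Take the $\mathbf u_j^T$ to be the rows of a matrix $\mathbf G$ with independent $\mathcal N(0,1/r)$ entries. Any $m_1$ columns of $\mathbf M$ are almost surely independent, by the genericity argument of Section III.

We use the following standard estimate. If a matrix $\mathbf A$ satisfies $\alpha\|\mathbf v\|_2\le\|\mathbf A\mathbf v\|_2\le\|\mathbf v\|_2$ for all $(k+k')$-sparse $\mathbf v$, then

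$$\Gamma_k(\ker\mathbf A)\le1+\alpha^{-1}\sqrt{k/k'}. \tag{13}$$

Indeed, order the entries of a kernel vector by decreasing modulus. Let $\mathcal T$ hold the first $k$, and let $\mathcal T_1,\mathcal T_2,\dots$ be the subsequent blocks of size $k'$. Then $\alpha\|\mathbf h_{\mathcal T\cup\mathcal T_1}\|_2\le\sum_{j\ge2}\|\mathbf h_{\mathcal T_j}\|_2\le\|\mathbf h_{\mathcal T^c}\|_1/\sqrt{k'}$, which gives (13).

The Gaussian singular value bounds and a union bound over supports [15, Ch. 9] show that, with probability at least $1/2$,

$$\big|\|\mathbf G\mathbf v\|_2-\|\mathbf v\|_2\big|\le C\sqrt Y\|\mathbf v\|_2\quad\text{for all $37k$-sparse }\mathbf v. \tag{14}$$

If $C\sqrt Y\le1/3$, apply (13) to $\frac34\mathbf G$ with $k'=36k$. As $\mathcal H\subseteq\ker\mathbf G$, this gives $\Gamma_k\le4/3$. For larger $Y$, it suffices to prove $\Gamma_k\le e^{C(1+Y)}$.

Put $\beta=2(1+C\sqrt Y)$ and $\mathbf A=\mathbf M/\beta$. Since $|z_i|\le1/2$, the event (14) implies $\|\mathbf A\mathbf v\|_2\le\|\mathbf v\|_2$ on $37k$-sparse vectors. For the lower estimate, we apply the division into compressible and incompressible vectors of [20] at successive scales.

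Let $k_0=\min(2k,\lfloor r/4\rfloor)$ and $k_j=2^jk_0$. Let $J$ be the first index with $k_J\ge2k$, and put $k_{-1}=0$ and $\ell_j=\lceil4k_j/r\rceil$. Since $k_J<4k$, no $\ell_j$ with $j\leq J$ exceeds the run length. Moreover $\ell_0=1$, and $\ell_j\le8k_j/r\le k_{j-1}$ for $1\le j\le J$.

Put $\gamma_0=1$ and $\gamma_j=(12en/k_{j-1})^{-\ell_j}$ for $j\ge1$. A polynomial of degree less than $\ell_j$, with coefficient vector of unit $\ell_2$ norm, has modulus at least $\gamma_j$ at all but at most $k_{j-1}$ points $z_i$. This is clear for $j=0$. If it failed for $j\ge1$, we could select $\ell_j$ exceptional points with index gaps at least $g=\lfloor k_{j-1}/\ell_j\rfloor$. Interpolating at them would contradict (12), because $g\ell_j\ge k_{j-1}/2$.

Define $t_0=1$ and, recursively,

$$\alpha_j^{3/4}=\frac{\gamma_jt_j}{8\beta}\Big(\frac{3en}{k_j}\Big)^{-k_j/r},\qquad t_{j+1}=\alpha_j/4 .$$

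Let $\mathcal X_j$ be the set of $k_j$-sparse unit vectors with $\sigma_{k_{j-1}}(\mathbf v)_2\ge t_j$. For fixed $\mathbf v\in\mathcal X_j$, the first $\ell_j$ samples of each run form a centered Gaussian vector. By the preceding paragraph, its covariance is at least $(\gamma_jt_j)^2\mathbf I/r$. The runs are independent, so multiplying the maximum of the joint density by the volume of a ball gives

$$\Pr\{\|\mathbf A\mathbf v\|_2\le2\alpha_j\}\le\big(4\beta\alpha_j/(\gamma_jt_j)\big)^{r\ell_j}.$$

Choose an $\alpha_j$-net of $\mathcal X_j$ separately on each support, with at most $(3en/(k_j\alpha_j))^{k_j}$ points in total. Since $k_j\le r\ell_j/4$, the probability that some net point has $\|\mathbf A\mathbf v\|_2\le2\alpha_j$ is at most $2^{-r\ell_j}\le2^{-4k_j}$. These probabilities sum to less than $1/8$. Fix $\mathbf G$ that satisfies (14) and avoids all these events. Then $\|\mathbf A\mathbf v\|_2\ge\alpha_j$ on each $\mathcal X_j$.

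By induction, the same bound holds for all $k_j$-sparse unit vectors. Indeed, if $j\ge1$ and such a vector is not in $\mathcal X_j$, then

$$\|\mathbf A\mathbf v\|_2\ge\alpha_{j-1}(1-t_j)-t_j\ge\alpha_{j-1}/2\ge\alpha_j .$$

Finally, the recursion yields

$$\ln\frac1{\alpha_J}\le C\sum_{j=0}^J\Big(\frac43\Big)^{J-j}\Big(\ln(2\beta)+\frac{k_j}r\ln\frac{en}{k_j}\Big).$$

The second terms sum to at most $CY$, because $k_j=2^{j-J}k_J$. The first terms sum to at most $C(1+Y)$, because both $(4/3)^J\le2^{J/2}$ and $\ln(2\beta)$ are at most $C\sqrt{1+Y}$. Applying (13) with $k'=k$ completes the proof. ∎

### B. From blocks to graphs

For high sampling rates it is easier to design the kernel than the matrix. The next lemma passes between the two. It is a version of the chain construction for linear control systems [21].

Define the *defect* of a subspace $\mathcal W$ as $\dim(\mathcal W+\mathbf D\mathcal W)-\dim\mathcal W$. A space spanned by $r$ runs $\mathbf u_j,\mathbf D\mathbf u_j,\dots$ has defect at most $r$.

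**Lemma 7.** *Let $\mathbf D$ be real and diagonal with distinct entries. Then $\mathcal W$ and $\mathcal W^\perp$ have the same defect. If $\mathcal W$ contains no coordinate vector, it has a basis consisting of runs, whose number equals its defect.*

*Proof:* If $\mathbf P$ is the orthogonal projector onto $\mathcal W$, the defect is the rank of $(\mathbf I-\mathbf P)\mathbf D\mathbf P$. Transposition proves the first claim.

For the second, use induction on $\dim\mathcal W$, the zero space being trivial. A nonzero invariant subspace of $\mathbf D$ contains a coordinate vector, so the defect $q$ of $\mathcal W$ is positive. The space $\mathcal W_1=\{\mathbf v\in\mathcal W:\mathbf D\mathbf v\in\mathcal W\}$ has codimension $q$ in $\mathcal W$. Take its basis given by induction, and lengthen each run by one vector. The resulting vectors span $\mathcal W_1+\mathbf D\mathcal W_1\subseteq\mathcal W$. Their number equals the dimension of this space, so they are independent. Complete them to a basis of $\mathcal W$ with runs of length one. Each run has received exactly one new vector, so there are $q$ runs. ∎

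**Proposition 3.** *There is an absolute constant $C$ with the following property. For all integers $1\le r\le m<N$ and $1\le k\le m/C$, there is a real symmetric shift with distinct eigenvalues on an $N$-node graph of maximum degree at most $2r$, together with a sampling scheme, such that*

$$\Gamma_k\le\tfrac74(N/m)^{Ck/r}. \tag{15}$$

*The scheme uses at most $m$ samples and at most $r$ nodes, each of which observes consecutive shifts starting from zero. The frequency basis is orthonormal.*

*Proof: Step 1 (the case $\rho\ge2$).* Assume only $k\le m/32$, so that $m_1\le m$. Put $p=\lfloor m/m_1\rfloor$ and split $[N]$ into $p$ parts of nearly equal size. Each size $n$ satisfies $2m_1\le n\le3\rho m_1$. On each part take the block of Lemma 6. The blocks have the same number of runs and the same run length $L$. The direct sum of their kernels has full support, and its value of $\Gamma_k$ is at most the largest value among the blocks.

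Concatenate the vectors $\mathbf u_j$ of the blocks, move the points of block $b$ to $b+\eta z_i$ for small $\eta>0$, and use runs of length $pL$. Fix $b$ and $l<L$. Hermite interpolation gives a polynomial $\phi$ of degree less than $pL$ that equals $(z-b)^l$ modulo $(z-b)^L$ and vanishes to order $L$ at the other integers in $[p]$. As $\eta\to0$, the values of $\eta^{-l}\phi$ tend to $z_i^l$ on block $b$ and to zero on the other blocks.

For small $\eta$, the new matrix therefore has full row rank, and its kernel tends to the direct sum. So this kernel has full support and satisfies $\Gamma_k\le\frac75e^{CY}$, with $Y$ evaluated at the largest block. Put $X=(k/r)\ln\rho$. The bounds on $n$ and $m_1$ give $Y\le CX+\sqrt{k/r}\le C(X+\sqrt X)$. By the arithmetic–geometric mean inequality,

$$\Gamma_k\le\tfrac32\rho^{C_3k/r} \tag{16}$$

for an absolute constant $C_3$.

*Step 2 (the case $\rho<2$).* Put $b=\lfloor N/(2d)\rfloor\ge1/(4\epsilon)$. We start from a subspace $\mathcal H_0\subseteq\mathbb R^{2d}$ of dimension at least $d$. Split each coordinate into at least $b$ equal parts, using $N$ parts in total. This preserves $\ell_1$ norms and gives a subspace $\mathcal H\subseteq\mathbb R^N$. Any $k$ parts capture fractions of the original entries, and these fractions sum to at most $k/b$.

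If $k/b\le1/3$, it follows that $\Gamma_k(\mathcal H)\le3/2$. In that case let $\mathcal H_0$ be the kernel of a $d\times2d$ Vandermonde matrix with distinct points.

Otherwise put $k'=\lceil k/b\rceil\le12\epsilon k$, which is at most $d/32$ for large $C$. Take $\mathcal H_0$ from Step 1, with $2d$ columns, at most $d$ rows, at most $\min(r,d)$ runs, and sparsity $k'$. By (16) and $\epsilon\le\ln\rho$,

$$\Gamma_k(\mathcal H)\le\Gamma_{k'}(\mathcal H_0)\le\tfrac32\,2^{12C_3(\epsilon k/r+k/N)}\le\tfrac53\rho^{12C_3k/r},$$

where the last step uses $k\le m/C$ with $C$ large.

In both cases $\mathcal H_0$ has full support and contains no coordinate vector. By Lemma 7, it has a basis of at most $r$ runs. Splitting the coordinates gives such a basis for $\mathcal H$, with repeated points. Perturb the points to make them distinct. For a small perturbation, the new space has the same dimension, has full support, and satisfies (15). Its defect is at most $r$, and its orthogonal complement contains no coordinate vector. By Lemma 7, it is the kernel of a matrix of full row rank with at most $r$ runs and at most $m$ rows.

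*Step 3 (the graph).* Let the matrix from Step 1 or Step 2 have $r'\le r$ runs, ordered by decreasing length. In this order, Gram–Schmidt orthonormalization of $\mathbf u_1,\dots,\mathbf u_{r'}$ preserves the row space. Use the resulting vectors as the first rows of an orthogonal matrix $\mathbf V$, and put $\mathbf S=\mathbf V\mathbf D\mathbf V^T$. By (3), sampling at nodes $1,\dots,r'$ gives the required kernel.

For $j=1,2,\dots$, conjugate $\mathbf S$ by a Householder reflection on coordinates $r'+j,\dots,N$ that clears column $j$ below row $r'+j$. These operations leave the first $r'$ rows of $\mathbf V$ unchanged. At the end, $S_{ij}=0$ whenever $|i-j|>r'$, so the degrees are at most $2r$. ∎

Proposition 3 with $k=2K$ gives a decoder with amplification at most $C(N/m)^{CK/r}$. With $k=K$, it gives recovery of all $K$-sparse spectra by $\ell_1$ minimization whenever

$$K\le c\min\Big\{m,\ \frac r{\ln(N/m)}\Big\}.$$

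By Proposition 1, for $K\ge2$ the same condition with a larger constant is necessary.

**Remark 3.** Proposition 3 is an existence result. Its graphs depend on $k$, and they may have negative edge weights and closely clustered eigenvalues. It gives no guarantee against noise added after the aggregations are computed.

## VI. Conclusions

For $m<N$ samples collected in $r$ runs with a common spacing, every diagonalizable shift forces an $\ell_1$ amplification of at least $c(N/m)^{cK/r}$. For $K\le m/C$, symmetric shifts of degree at most $2r$ attain this bound up to the constants. Successive aggregations can thus replace sampling nodes for identifiability, but they give only a logarithmic benefit for uniform stable recovery until $m$ is comparable to $N$. Two questions are left open: the best constant in the exponent, and whether irregular shift patterns at a few nodes can avoid the obstruction on undirected graphs, as they do on the directed cycle.
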